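# The Minimal Measurement Frequency of Robust Quickest Change Detection with Rare False Alarms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A probe that schedules its own measurements can keep its detection delay below $\beta$ at a measurement frequency that stays bounded as false alarms become rare. The lowest such frequency has been unknown. We determine it for a known pre-change distribution and a probe that may measure back to back. If the post-change distribution may drift within an arbitrary set of densities, the minimal frequency converges to $\kappa/\beta$, where $\kappa$ is given by a one-dimensional convex recursion. If the set has a stochastically least favorable element, the result also holds without drift and $\kappa$ has a closed form. Under Pollak's delay criterion, the optimal schedule then waits in proportion to $(1-e^{S_n})^+$, where $S_n$ is the CUSUM statistic. For a small increase $\Delta$ in the mean, with pre-change variance $\sigma^2$ and post-change variance bound $\mathcal V>\sigma^2$, the constant is asymptotic to $(\sigma^2+\mathcal V)/\Delta^2$, with or without drift.**

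## I. Introduction

Networks are monitored by sending probe packets and watching for changes in metrics such as one-way delay. Changes are rare, so nearly all of these packets are sent while nothing is wrong. An operator therefore wants to know how few measurements per second suffice to detect every relevant change within $\beta$ seconds on average.

Lindståhl, Proutiere and Johnsson posed this problem, first for a known post-change distribution [2] and then for an uncertainty set [1]. They showed that periodic probes must measure ever more often as the required time $\gamma$ to false alarm grows. Their algorithm RoME-QCD keeps the frequency bounded, under stochastic boundedness and sub-Gaussian assumptions. They left open the minimal frequency and the schedule that attains it, even for a known post-change distribution.

This paper solves that optimization problem for large $\gamma$. As in [1], the pre-change distribution is known and measurement intervals may be zero. The contributions are as follows.

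1. For any uncertainty set within which the post-change distribution may drift, we find the limit of the minimal frequency. When it is finite, we give a matching probe and bound the error by $O(\log\gamma/\gamma)$ (Theorem 1).
2. For sets with a stochastically least favorable element, including the exponential families of [1], we give the constant and the schedule in closed form, with or without drift (Theorem 2).
3. For the mean-shifted sets of [1], we find the sharp constant for small shifts, with or without drift. It is governed by $\inf_q D(p_\infty\|q)$, whereas robust detectors are usually designed from $\inf_q D(q\|p_\infty)$ (Theorem 3).
4. Under the assumptions of [1], the minimal frequency is compatible with the post-change measurement cost of RoME-QCD (Proposition 1).

## II. Related work

The two standard minimax delay criteria in quickest change detection (QCD) are due to Lorden [3] and Pollak [4]. Moustakides [5] proved CUSUM exactly optimal for the first, and Tajer [6] recently gave a non-asymptotic characterization for the second. These works have no measurement cost.

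Assaf [7] introduced dynamic sampling for Brownian motion. In the same model, Assaf and Ritov [8] proposed instantaneous sequential tests separated by pauses. Our probes have this form, as does the SPRT chart of Stoumbos and Reynolds [9]. Assaf et al. [10] and Yakir [11] studied optimality for a normal mean under a bound on the probability of ever raising a false alarm. We treat general distributions, for which the overshoot of a single measurement affects both the constant and the schedule.

Banerjee and Veeravalli [12] let a probe skip a number of time slots linear in the CUSUM undershoot. Robust versions appear in [13], [14]. These results concern the leading $\log\gamma$ term of the delay, which does not depend on the measurement budget. Robust QCD with periodic measurements was developed by Unnikrishnan et al. [15] and, for mean shifts, by Liang and Veeravalli [16].

Several tools below are borrowed. Using a promised future cost as the state comes from dynamic contract theory [17]. Our bets are rescaled e-variables, whose link to the reverse information projection is developed in [18], [19]. The quasi-stationary start is Pollak's idea [4]. For Lorden's criterion, the constant in Theorem 2 is the reciprocal of his $L$-number from sequential testing [20].

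## III. Monitoring with adaptive measurement schedules

### A. QCD framework

Measurements take values in a standard Borel space, and all distributions have densities with respect to a $\sigma$-finite measure. The pre-change density $p_\infty$ and a nonempty set $\mathcal P_0$ of post-change densities are given.

Let $H_n=(U_0,X_1,U_1,\dots,X_n,U_n)$, where the $X_i$ are the measurements and the $U_i$ are independent uniform variables available for randomization. A probe chooses the interval $\tau_{n+1}\in[0,\infty)$ as a function of $H_n$, and takes measurement $n$ at time $t_n=\tau_1+\dots+\tau_n$. It raises an alarm at a stopping time $N\ge1$. We set $t_N=\infty$ if $N=\infty$.

Measurements taken before the change time $\nu$ are i.i.d. with density $p_\infty$. For those taken at or after $\nu$, we consider two models of the post-change law $Q$.

- *Fixed model.* They are i.i.d. with an unknown density $q\in\mathcal P_0$, as in [1].
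- *Drifting model.* Given $H_{n-1}$, measurement $n$ has a density in $\mathcal P_0$ that may depend measurably on $H_{n-1}$.

The second model lets a post-change measurement depend on earlier outcomes and on the intervals between them.

### B. Performance metrics and trade-offs

*Detection delay.* We use

$$\mathrm{Del}_1=\sup_{\nu,Q}\ \operatorname{ess\,sup}\ \mathbb E_{\nu,Q}[(t_N-\nu)^+\mid\text{history before }\nu],$$

$$\mathrm{Del}_2=\sup_{\nu,Q}\ \mathbb E_{\nu,Q}[t_N-\nu\mid t_N\ge\nu].$$

The second is Pollak's criterion, which is used in [1] and is our main interest. The first is Lorden's. Throughout, $k\in\{1,2\}$ indicates the criterion.

*Measurement frequency.* The frequency is $\mathbb E_\infty[N]/\mathbb E_\infty[t_N]$, where both expectations are required to be finite. This is the long-run measurement rate when the probe is restarted after each false alarm.

**Definition 1.** *A probe is compliant if $\mathbb E_\infty[t_N]\ge\gamma$ and $\mathrm{Del}_k\le\beta$. The infimum of the frequency over compliant probes is denoted $f_k(\gamma,\beta)$ in the drifting model and $f_k^{\rm fix}(\gamma,\beta)$ in the fixed model.*

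Both are nondecreasing in $\gamma$, and $f_k^{\rm fix}\le f_k$. In each model the value for $k=2$ is at most that for $k=1$.

## IV. Analysis and Algorithms

We first reduce the problem to a recursion in one real variable and then solve it for specific sets. All proofs are in Appendix A.

### A. Timers and bets

Every probe carries an implicit *timer*: the worst-case expected time to alarm if the change were to occur now. Waiting lowers the timer at unit rate. A measurement replaces its value $b$ by $u(X)$, where $u$ belongs to the set of *bets*

$$\mathcal B(b)=\{u\ge0:\ \mathbb E_q[u(X)]\le b\ \text{ for all }q\in\mathcal P_0\}.$$

A probe thus earns waiting time by betting that no change has occurred.

Let $\Psi$ be the class of convex, nonincreasing, lower semicontinuous (lsc) functions $\chi:[0,\infty)\to[0,\infty]$ that vanish for large arguments. Set $\chi(\infty)=0$. Define a measurement operator and a waiting operator by

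$$\mathcal M\chi(b)=\inf_{u\in\mathcal B(b)}\big(1+\mathbb E_\infty[\chi(u(X))^k]\big)^{1/k},\qquad \mathcal W\varphi(d)=\inf_{0\le b\le d}\big(\varphi(b)-(d-b)\big)^+ .$$

Starting from $\psi_0=0$, let

$$\psi_{j+1}=\mathcal W\mathcal M\psi_j,\qquad g_{j+1}=\min_{b\ge0}\{b+\mathcal M\psi_j(b)\},\qquad g=\lim_j g_j,\qquad \kappa_k=\frac{g^k}{k}. \tag{1}$$

Here $\psi^k$ plays the role of a remaining measurement cost. For $k=2$ it is essential that the recursion keeps the *square root* of this cost convex. This is why a single threshold separates measuring from waiting.

**Lemma 1.** *(i) Let $\chi\in\Psi$ vanish on $[G,\infty)$. Then $\varphi=\mathcal M\chi$ is convex, nonincreasing and lsc, and its infimum is attained by a bet with $u\le G$. Let $b^\star$ minimize $b+\varphi(b)$, with minimum $a$. Then $\omega=\mathcal W\varphi$ lies in $\Psi$, satisfies $\omega(d)\ge(a-d)^+$, and*

$$\omega(d)=\varphi(d)\ \text{ for } d\le b^\star,\qquad \omega(d)=(a-d)^+\ \text{ for } d\ge b^\star, \tag{2}$$

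$$\omega(b)^k\ge\omega(d)^k+(a-b)_+^k-(a-d)_+^k\qquad\text{for } 0\le b\le d. \tag{3}$$

*(ii) The sequences $\psi_j$ and $g_j$ are nondecreasing, and $\psi_j^k\le j$. If $g<\infty$, then $\psi=\lim_j\psi_j$ lies in $\Psi$, with $\psi=\mathcal W\mathcal M\psi$ and $\min_b\{b+\mathcal M\psi(b)\}=g$.*

### B. Lower and upper bounds

The lower bound applies to every probe, whatever statistics it uses.

**Lemma 2.** *Let $\omega\in\Psi$ be bounded, with $\omega\le\mathcal M\omega$, and let it satisfy (3) for some $a>0$. Then*

$$f_k(\gamma,\beta)\ge\frac{a^k}{k\beta}-\frac{\omega(0)^k}{\gamma}.$$

For upper bounds we use *burst rules*. A burst rule takes $T\ge1$ measurements back to back and then waits a time $W\in(0,w]$. Here $T$ is a stopping time with $\mathbb E_\infty T<\infty$, $W$ is determined by the burst, and $w<\infty$. The rule has *budget* $b$ if, when it is repeated indefinitely under any drifting post-change law, the expected total waiting time is at most $b$. A burst that never ends contributes no further waiting.

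**Lemma 3.** *Given a burst rule with budget $b$, for all $\gamma$ and $\beta$,*

$$\beta f_1\le(b+w)\frac{\mathbb E_\infty T}{\mathbb E_\infty W},\qquad \beta f_2\le\Big(b+\frac{\mathbb E_\infty W^2}{2\,\mathbb E_\infty W}\Big)\frac{\mathbb E_\infty T}{\mathbb E_\infty W}.$$

### C. The optimal probe

Suppose $g<\infty$, and let $b^\star$ minimize $b+\mathcal M\psi(b)$. Algorithm 1 measures while its timer is at most $b^\star$ and waits off any excess. Its time unit and initial wait are specified in the proof of Lemma 3.

**Algorithm 1** Timer probe

> **Input:** function $\psi$, threshold $b^\star$, burst limit $m$
> **Initialization:** wait a random initial time
> 1. Set $d:=b^\star$.
> 2. While $d\le b^\star$, and at most $m$ times: choose a bet $u\le g$ that nearly attains $\mathcal M\psi(d)$, measure $X$ immediately, and set $d:=u(X)$.
> 3. If $d\le b^\star$, raise an alarm. Otherwise raise one with probability $1/m$.
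> 4. Wait $d-b^\star$ time units and return to step 1.

**Theorem 1.** *In the drifting model, for every $\mathcal P_0$ and $k\in\{1,2\}$,*

$$\lim_{\gamma\to\infty}f_k(\gamma,\beta)=\kappa_k/\beta .$$

*The constant $\kappa_k$ is finite if and only if $p_\infty$ lies outside the $L^1$-closed convex hull of $\mathcal P_0$. In that case there is a constant $C=C(p_\infty,\mathcal P_0)$ such that, for all $\gamma\ge2\beta$,*

$$\frac{\kappa_k}{\beta}-C\,\frac{\log(\gamma/\beta)}{\gamma}\ \le\ f_k(\gamma,\beta)\ \le\ \frac{\kappa_k}{\beta}. \tag{4}$$

*For every $\gamma$ and $\varepsilon>0$, Algorithm 1 can then be made compliant with frequency at most $\kappa_k/\beta+\varepsilon$.*

The theorem needs no least favorable distribution and no moment condition. The probes it provides are also compliant in the fixed model.

### D. Sets with a least favorable distribution

Let $\bar p_0\in\mathcal P_0$ differ from $p_\infty$, and put $\Lambda=\bar p_0/p_\infty$, with $\Lambda=\infty$ where $p_\infty=0$. Following [15], call $\bar p_0$ *stochastically least favorable* if

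$$\mathbb P_q(\Lambda(X)>x)\ge\mathbb P_{\bar p_0}(\Lambda(X)>x)\quad\text{for all }q\in\mathcal P_0,\ x\ge0. \tag{5}$$

This holds for singletons. By the monotone likelihood ratio property, it also holds for the one-parameter exponential families of [1]. Define

$$L_n=\prod_{i=1}^n\Lambda(X_i),\qquad T=\min\{n\ge1:L_n<1\},\qquad \pi_s=\mathbb E_\infty[1-L_T^s].$$

Let $S_n=\log\Lambda(X_n)+S_{n-1}^+$, with $S_0=0$, be the CUSUM statistic.

**Theorem 2.** *Under (5), the bounds (4) hold for both $f_k$ and $f_k^{\rm fix}$, with*

$$\kappa_k=\frac1k\exp\left(\sum_{n=1}^\infty\frac{1-\mathbb E_\infty[(1-L_n)_+^k]}{n}\right). \tag{6}$$

*With the random start and alarm rule of Algorithm 1, the following schedules have delay bound tending to $\beta$ and frequency tending to $\kappa_k/\beta$ as $m\to\infty$:*

$$\tau_{n+1}=\beta\pi_1\mathbf 1\{S_n<0\}\quad(k=1),\qquad \tau_{n+1}=\frac{2\beta\pi_1}{\pi_2}\,(1-e^{S_n})^+\quad(k=2). \tag{7}$$

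In the terminology of [1], the optimal crisis threshold is zero. Under their delay criterion, the optimal calm period grows with the undershoot and saturates.

### E. Small changes and mean-shifted sets

Mean-shifted sets do not in general satisfy (5), but the two models still agree for small shifts. Write

$$\kappa_k^{\rm fix}=\beta\lim_{\gamma\to\infty}f_k^{\rm fix}(\gamma,\beta),\qquad J=\inf_{q\in\mathcal P_0}D(p_\infty\|q).$$

**Theorem 3.** *Let $\kappa$ be any of $\kappa_1,\kappa_2,\kappa_1^{\rm fix},\kappa_2^{\rm fix}$.*

*(i) For every $\mathcal P_0$, we have $\kappa\ge1/J$.*

*(ii) If $\mathcal P_0$ is convex and $J>0$ is attained by some $q^\star$ with $p_\infty\le(1+\delta)q^\star$, then $\kappa\le(1+\delta)/J$.*

*(iii) Let $p_\infty$ be a Lebesgue density on $\mathbb R$ with mean $\mu_\infty$ and variance $\sigma^2<\mathcal V$. Let $\mathcal P_0$ consist of all densities with mean at least $\mu_\infty+\Delta$ and variance below $\mathcal V$. Then, as $\Delta\downarrow0$,*

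$$\kappa\sim\frac1J\sim\frac{\sigma^2+\mathcal V}{\Delta^2}.$$

### F. Post-change measurement cost

The post-change cost is the expected number of measurements taken after the change, in the worst case over $\nu$, $Q$ and the pre-change history. Adding a confirmation step gives the same guarantee as RoME-QCD.

**Proposition 1.** *Let $\kappa_k<\infty$. Suppose, as in [1], that for some density $\bar p_0$ the variable $Z=\log(\bar p_0(X)/p_\infty(X))$ has mean at least $\bar I>0$ and uniformly sub-Gaussian tails under all $q\in\mathcal P_0$. Then, as $\gamma\to\infty$, there are compliant probes in the drifting model with frequency $\kappa_k/\beta+o(1)$ and post-change cost at most $(\bar I^{-1}+o(1))\log\gamma$.*

## V. Discussion

Consider $p_\infty=\mathcal N(0,1)$ and mean shifts of at least $\Delta$. This set has $J=\Delta^2/2$ and lies in the mean-shifted set for every $\mathcal V>1$. Theorem 3 therefore gives $\kappa_k\sim2/\Delta^2$.

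Now take the parameters prescribed in [1, Eq. (3)], with $\sigma_Z=\Delta$ and a fixed crisis threshold $s>0$. As $\Delta\to0$, the calm period is asymptotic to $\beta\Delta^2e^{-s/2}/8$, and the stationary CUSUM statistic converges in law to a standard exponential variable. The stationary frequency thus exceeds the optimum by a factor tending to

$$\frac{4e^{s/2}}{1-e^{-s}}\ge6\sqrt3\approx10.4 .$$

Theorem 3 also affects how an uncertainty set should be chosen. For mean-shifted sets, the least favorable distribution of [1], [16] is an exponential tilt of $p_\infty$ and does not depend on $\mathcal V$. It suggests the constant $2\sigma^2/\Delta^2$. The true constant is linear in $\mathcal V$, because the hardest change combines a smaller tilt with rare, large delays. Unless tails are restricted separately, a generous variance bound is expensive.

## VI. Conclusion

We have determined the limiting minimal measurement frequency for every uncertainty set in the drifting model. In the fixed model, we have determined it under stochastic ordering and, to first order, for small mean shifts.

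For a general set in the fixed model, the results give only $1/J\le\kappa_k^{\rm fix}\le\kappa_k$, since the probe may gain by learning the post-change distribution. That case remains open, as does the optimum when consecutive measurements must be separated by a minimum interval.

## References

[1] S. Lindståhl, A. Proutiere, and A. Johnsson, "RoME-QCD: Robust and measurement efficient quickest change detection in 5G networks," in *Proc. TMA*, 2024.

[2] S. Lindståhl, A. Proutiere, and A. Johnsson, "Change point detection with adaptive measurement schedules for network performance verification," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 7, no. 3, 2023.

[3] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[4] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.*, vol. 13, 1985.

[5] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, 1986.

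[6] A. Tajer, "Pollak's minimax quickest change detection: Non-asymptotic optimality," arXiv:2608.29491, 2026.

[7] D. Assaf, "A dynamic sampling approach for detecting a change in distribution," *Ann. Statist.*, vol. 16, 1988.

[8] D. Assaf and Y. Ritov, "Dynamic sampling procedures for detecting a change in the drift of Brownian motion: A non-Bayesian model," *Ann. Statist.*, vol. 17, 1989.

[9] Z. G. Stoumbos and M. R. Reynolds, "Control charts applying a sequential test at fixed sampling intervals," *J. Quality Technology*, vol. 29, 1997.

[10] D. Assaf, M. Pollak, Y. Ritov, and B. Yakir, "Detecting a change of a normal mean by dynamic sampling with a probability bound on a false alarm," *Ann. Statist.*, vol. 21, 1993.

[11] B. Yakir, "Dynamic sampling policy for detecting a change in distribution, with a probability bound on false alarm," *Ann. Statist.*, vol. 24, 1996.

[12] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

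[13] Y. Hou, H. Bidkhori, and T. Banerjee, "Robust quickest change detection with sampling control," arXiv:2412.20207.

[14] P. V. N. Lubenia and T. Banerjee, "Robust quickest change detection with cost-efficient experiment design and unknown post-change model," arXiv:2610.16055, 2026.

[15] J. Unnikrishnan, V. V. Veeravalli, and S. P. Meyn, "Minimax robust quickest change detection," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[16] Y. Liang and V. V. Veeravalli, "Non-parametric quickest mean-change detection," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[17] S. E. Spear and S. Srivastava, "On repeated moral hazard with discounting," *Rev. Econ. Stud.*, vol. 54, 1987.

[18] P. Grünwald, R. de Heide, and W. Koolen, "Safe testing," *J. R. Stat. Soc. B*, vol. 86, 2024.

[19] M. Larsson, A. Ramdas, and J. Ruf, "The numeraire e-variable and reverse information projection," *Ann. Statist.*, vol. 53, 2025.

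[20] G. Lorden, "Nearly-optimal sequential tests for finitely many parameter values," *Ann. Statist.*, vol. 5, 1977.

[21] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

## Appendix A: Proofs

Expectations without a subscript are under $\mathbb P_\infty$.

### A. Proof of Lemma 1

(i) Since $\chi$ is convex and nonnegative, Minkowski's inequality shows that $u\mapsto(1+\mathbb E\chi(u)^k)^{1/k}$ is convex. The constraint $u\in\mathcal B(b)$ is jointly convex in $(u,b)$. Hence $\varphi$ is convex. It is also nonincreasing, at least $1$, and equal to $1$ on $[G,\infty)$.

We may restrict to $0\le u\le G$. These functions form a weakly compact set in $L^2$ of a probability measure equivalent to the reference measure. The maps $u\mapsto\mathbb E_qu$ and $u\mapsto\mathbb E\chi(u)^k$ are convex, and they are lsc in norm by Fatou's lemma. They are therefore weakly lsc, and

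$$K(\chi,b,r)=\{u\in\mathcal B(b):\ u\le G,\ 1+\mathbb E\chi(u)^k\le r\}$$

is weakly compact. Decreasing sequences of nonempty compact sets have nonempty intersection. Decreasing $r$ shows that the infimum is attained. Decreasing $b$ shows that $\varphi$ is right-continuous, hence lsc.

Write $\omega(d)=(\ell(d)-d)^+$, where $\ell(d)=\min_{b\le d}\{b+\varphi(b)\}$. By convexity, $\ell(d)=d+\varphi(d)$ for $d\le b^\star$, and $\ell(d)=a$ for $d\ge b^\star$. Thus $\ell$ is convex, nonincreasing, lsc and at least $a$. This gives (2), $\omega\in\Psi$ and $\omega(d)\ge(a-d)^+$.

For (3), note that $\omega(b)\ge(\ell(d)-b)^+$. The function $x\mapsto(x-b)_+^k-(x-d)_+^k$ is nondecreasing, and we compare its values at $x=\ell(d)$ and $x=a$. If $\ell(d)=\infty$, both sides of (3) are infinite.

(ii) Both operators preserve order, so the sequences are nondecreasing. The bound $\psi_{j+1}^k\le(\mathcal M\psi_j)^k\le1+\sup\psi_j^k$ gives $\psi_j^k\le j$.

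If $g<\infty$, all $\psi_j$ vanish on $[g,\infty)$, so $\psi\in\Psi$. By monotone convergence, $\bigcap_jK(\psi_j,b,r)=K(\psi,b,r)$. Compactness then gives $\mathcal M\psi_j\uparrow\mathcal M\psi$. Minima of increasing lsc functions over a compact interval converge to the minimum of their limit. Applied on $[0,d]$, this gives $\psi=\mathcal W\mathcal M\psi$. Applied on $[0,g]$, which contains all the minimizers, it gives the formula for $g$. □

### B. Proof of Lemma 2

Fix a compliant probe and an $L^1$-dense sequence $q^1,q^2,\dots$ in $\mathcal P_0$.

*Constructing the timer.* For each $m$, set $d_n^m=0$ for $n\ge m$. For $n<m$, define

$$d_n^m=\mathbf 1\{N>n\}\Big(\tau_{n+1}+\max_{i\le m}\mathbb E_{q^i}[d_{n+1}^m\mid H_n]\Big),$$

where $\mathbb E_q[\cdot\mid H_n]$ integrates over $X_{n+1}\sim q$ and $U_{n+1}$. These measurable functions increase with $m$ to limits $d_n$. On $\{N>n\}$,

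$$d_n=\tau_{n+1}+b_n,\qquad b_n=\sup_i\mathbb E_{q^i}[d_{n+1}\mid H_n].$$

On the event $\{N>n,\ t_n<\nu\le t_{n+1}\}$, put $d(\nu)=d_n-(\nu-t_n)$. Let $Q_m$ be the drifting law that selects the first maximizer in the recursion. On this event, $H_n$ has its pre-change law and all later measurements are post-change. Thus

$$\mathbb E_{\nu,Q_m}[t_N-\nu\mid H_n]\ge d_n^m-(\nu-t_n).$$

Letting $m\to\infty$, compliance gives, for every $\nu>0$,

$$\begin{aligned}&d(\nu)\le\beta\ \text{ a.s. on }\{t_N\ge\nu\}&&(k=1),\\&\mathbb E[d(\nu);\,t_N\ge\nu]\le\beta\,\mathbb P_\infty(t_N\ge\nu)&&(k=2).\end{aligned}\tag{8}$$

*Counting measurements.* Fix $s>0$ and let $u(x)=s\,\mathbb E[d_{n+1}\mid H_n,X_{n+1}=x]$, an average over $U_{n+1}$. Then $\mathbb E_{q^i}u\le sb_n$ for all $i$. By density and Fatou's lemma, $u\in\mathcal B(sb_n)$. On $\{N>n\}$, Jensen's inequality, $\omega\le\mathcal M\omega$ and (3) give

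$$\begin{aligned}1+\mathbb E[\omega(sd_{n+1})^k\mid H_n]&\ge\omega(sb_n)^k\\&\ge\omega(sd_n)^k+\int_{t_n}^{t_{n+1}}ks\,(a-s\,d(\nu))_+^{k-1}\,d\nu .\end{aligned}$$

Here $x_+^0=\mathbf 1\{x>0\}$, and the inequality is trivial if $b_n=\infty$. Sum over $n<N\wedge m$, take expectations, and let $m\to\infty$. Since $0\le\omega\le\omega(0)$,

$$\mathbb EN+\omega(0)^k\ge\int_0^\infty ks\,\mathbb E\big[(a-s\,d(\nu))_+^{k-1};\ t_N\ge\nu\big]\,d\nu .$$

For $k=1$ and $s<a/\beta$, the right side equals $s\,\mathbb Et_N$ by (8), and we let $s\uparrow a/\beta$. For $k=2$ it is at least $2s(a-s\beta)\mathbb Et_N$, and we take $s=a/(2\beta)$. Dividing by $\mathbb Et_N\ge\gamma$ finishes the proof. □

### C. Proof of Lemma 3

Repeat the burst rule. Raise an alarm if a burst has not ended after $m$ measurements, and otherwise with probability $1/m$ when it ends. Under any law, this takes at most $m^2$ measurements in expectation. The first post-change measurement starts a burst, and alarms only shorten the total wait. So the expected time from that measurement to the alarm is at most $b$, whatever the earlier history.

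Let $F$ be the sub-probability law of $W$ under $\mathbb P_\infty$ on the event that the burst gives no alarm. For large $m$ its mass lies in $(0,1)$, so there is $\theta>0$ with $\int e^{\theta y}F(dy)=1$. Give the initial wait the density

$$r(x)=c\int_{(x,w]}e^{\theta(y-x)}F(dy),\qquad x\ge0,$$

where $c$ is the normalizing constant.

Under $\mathbb P_\infty$, the intensity $z(t)$ of bursts solves the renewal equation $z=r+z*F$. Substitution shows that $z(t)=ce^{-\theta t}$. On $\{t_N\ge\nu\}$, the time from $\nu$ to the next burst therefore has density

$$r(\nu+x)+\int_{(x,\nu+x]}z(\nu+x-y)\,F(dy)=e^{-\theta\nu}r(x).$$

It follows that

$$\mathbb Et_N=\frac1\theta,\qquad \frac{\mathbb EN}{\mathbb Et_N}=c\,\mathbb E[T\wedge m],\qquad \mathrm{Del}_1\le b+w,\qquad \mathrm{Del}_2\le b+\int x\,r(x)\,dx .$$

As $m\to\infty$, $F$ converges in total variation to the law of $W$. Since $\theta\int yF(dy)\le1-F((0,w])$, we get $\theta\to0$. Consequently $c\to1/\mathbb EW$ and $\int x\,r(x)\,dx\to\mathbb EW^2/(2\mathbb EW)$.

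Finally, rescale time so that the delay bound equals $\beta$. This preserves the product of frequency and delay bound. The scale factor converges to a positive limit, so $\mathbb Et_N\ge\gamma$ for all large $m$. □

### D. Proof of Theorem 1

*Lower bound.* We have $\psi_j\le\psi_{j+1}\le\mathcal M\psi_j$. Lemma 2 with $\omega=\psi_j$ gives $f_k\ge g_j^k/(k\beta)-j/\gamma$. Letting $\gamma\to\infty$ and then $j\to\infty$ yields $\lim_\gamma f_k\ge\kappa_k/\beta$, also when $g=\infty$.

*Upper bound.* Let $g<\infty$, $\varphi=\mathcal M\psi$ and $A=g-b^\star=\psi(b^\star)$. Fix $\varepsilon\in(0,1)$.

We choose the bets measurably as follows. For each integer $i\ge1/\varepsilon$, take the least $b$ with $\varphi(b)^k\le i\varepsilon$, and a bet $u_i\le g$ attaining $\varphi(b)$. At timer value $d\le b^\star$, use $u_i$ with $i=\lceil\varphi(d)^k/\varepsilon\rceil$. If $\varphi(d)=\infty$, use $u\equiv d$. In both cases the bet lies in $\mathcal B(d)$, and by (2),

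$$1+\mathbb E\psi(u(X))^k\le\psi(d)^k+\varepsilon .$$

Start the timer at $d_0=b^\star$. Let $T$ be the first $n$ with $d_n>b^\star$, and put $W=d_T-b^\star\in(0,A]$. Under any post-change law, the timer plus the total time waited is a nonnegative supermartingale. So this rule has budget $b^\star$.

Under $\mathbb P_\infty$, the process $\psi(d_n)^k+(1-\varepsilon)n$, stopped at $T$, is a nonnegative supermartingale. Hence $\mathbb ET<\infty$. Since $\psi(d_T)=A-W$,

$$(1-\varepsilon)\,\mathbb ET\le A^k-\mathbb E(A-W)^k. \tag{9}$$

For $k=1$, Lemma 3 and (9) give $\beta f_1\le g/(1-\varepsilon)$. For $k=2$, put $x=b^\star+\mathbb EW^2/(2\mathbb EW)$. Then (9) reads $(1-\varepsilon)\mathbb ET/\mathbb EW\le2(g-x)$, so

$$\beta f_2\le\frac{2x(g-x)}{1-\varepsilon}\le\frac{g^2}{2(1-\varepsilon)}.$$

Letting $\varepsilon\to0$ proves the upper bound and the claim about Algorithm 1.

*Finiteness.* Let $u\in\mathcal B(1)$ be bounded, with $\mathbb E\log u(X)>0$. Multiply the values $u(X_i)$ until the product exceeds $1$, and let $W$ be the excess. By the supermartingale argument above, this rule has budget $1$, and $w=\sup u-1$. Wald's identity gives $\mathbb ET\cdot\mathbb E\log u=\mathbb E\log(1+W)\le\mathbb EW$. By Lemma 3 and the limit just proved,

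$$\kappa_2\le\kappa_1\le\frac{\sup u}{\mathbb E\log u(X)}. \tag{10}$$

If $p_\infty$ is outside the closed convex hull, the Hahn–Banach theorem gives a bounded $\xi$ with $\mathbb E_q\xi\le0<\mathbb E\xi$ for all $q\in\mathcal P_0$. Then (10) applies to $u=1+\delta\xi$ for small $\delta>0$.

If $p_\infty$ is in the hull, every bounded $u\in\mathcal B(b)$ has $\mathbb Eu\le b$. Were $g$ finite, Jensen's inequality would give $(\mathcal M\psi)^k\ge1+\psi^k$. This contradicts $\mathcal M\psi(b^\star)=\psi(b^\star)<\infty$.

*Rate.* Let $g<\infty$ and take $u$ as in (10). Since $\psi_j\le\mathcal M\psi_j$, we have $\psi_j(d)^k\le1+\mathbb E\psi_j(d\,u(X))^k$. For $0<d<g$, iterate this until $d\prod_iu(X_i)\ge g$, where $\psi_j$ vanishes. As $\psi_j$ is bounded, $\psi_j(d)^k$ is at most the expected number of steps. Wald's identity and $j\to\infty$ give

$$\psi(d)^k\le\frac{\log(g\sup u/d)}{\mathbb E\log u}.$$

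Put $\varepsilon=\beta/\gamma\le\frac12$ and $\omega=\psi(\cdot+\varepsilon)$. Adding $\varepsilon$ to a bet in $\mathcal B(b)$ gives a bet in $\mathcal B(b+\varepsilon)$, so $\omega\le\mathcal M\omega$. Also, (3) holds with $a=g-\varepsilon$, which is positive because $g\ge1$. Lemma 2 yields

$$f_k\ge\frac{\kappa_k}{\beta}-\frac{g^{k-1}+\psi(\beta/\gamma)^k}{\gamma},$$

which proves (4). □

### E. Proof of Theorem 2

Write $Y=L_T$, and put $K_1=\mathbb ET/\pi_1$ and $K_2=\pi_2\,\mathbb ET/(2\pi_1^2)$.

*Lower bound.* In this step, $\psi$, $g$, $b^\star$ and $A=g-b^\star$ refer to the singleton $\{\bar p_0\}$. For this set $g<\infty$, and the two models coincide. Define

$$h(x)=\inf_{d\ge0}\{xd+\psi(d)^k/k\}\ge0,\qquad x_0=A^{k-1}.$$

For $x\ge x_0$, the expression in braces is nondecreasing on $[b^\star,\infty)$, by (2). We may thus restrict to $d\le b^\star$, where $\psi=\mathcal M\psi$. Every $u\in\mathcal B(d)$ satisfies $\mathbb E[\Lambda u]\le d$, so

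$$h(x)\ge\frac1k+\inf_u\mathbb E\Big[x\Lambda u+\frac{\psi(u)^k}{k}\Big]\ge\frac1k+\mathbb E\,h(x\Lambda).$$

Iterating up to $T$ and using Fatou's lemma shows that $\mathbb ET<\infty$ and

$$h(x_0)\ge\mathbb ET/k+\mathbb E\,h(x_0Y). \tag{11}$$

For $x\le x_0$, the inequality $\psi(d)\ge(g-d)^+$ gives $h(x)\ge gx$ if $k=1$, and $h(x)\ge gx-x^2/2$ if $k=2$. The choice $d=b^\star$ shows that equality holds at $x_0$.

For $k=1$, (11) now gives $g\pi_1\ge\mathbb ET$. For $k=2$, it gives

$$gA\pi_1\ge\tfrac12\big(\mathbb ET+A^2\pi_2\big)\ge A\sqrt{\pi_2\,\mathbb ET}.$$

In both cases $g^k/k\ge K_k$. A probe compliant for $\mathcal P_0$ is compliant for $\{\bar p_0\}$. Theorem 1 therefore yields $f_k^{\rm fix}\ge K_k/\beta-C\log(\gamma/\beta)/\gamma$.

*Upper bound.* Use the burst rule $T$ with $W=(1-Y)^{k-1}$. Under i.i.d. $\bar p_0$, a change of measure shows that a burst ends with probability $\mathbb EY=1-\pi_1$ and contributes an expected wait $\mathbb E[YW]$. The expected total wait is thus $b=\mathbb E[YW]/\pi_1$.

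When the rule is repeated, the wait after measurement $n$ is $\mathbf 1\{S_n<0\}(1-e^{S_n})^{k-1}$. This is nonincreasing in every $\Lambda(X_i)$. Under any drifting law, (5) and the randomized quantile transform give i.i.d. variables $\Lambda_n'\le\Lambda(X_n)$ that have the law of $\Lambda$ under $\bar p_0$. So $b$ is a budget for $\mathcal P_0$.

The delay bounds in Lemma 3 are

$$b+1=\frac1{\pi_1}\quad(k=1),\qquad \frac{\mathbb E[Y(1-Y)]}{\pi_1}+\frac{\mathbb E(1-Y)^2}{2\pi_1}=\frac{\pi_2}{2\pi_1}\quad(k=2).$$

Hence $f_k\le K_k/\beta$, and so $\kappa_k=K_k$. Rescaling time gives (7).

*Closed form.* The Spitzer–Baxter identity [21, Ch. XVIII.3] states that, for $0<z<1$ and $s\ge0$,

$$1-\mathbb E[z^TY^s]=\exp\Big(-\sum_{n\ge1}\frac{z^n}{n}\,\mathbb E[L_n^s;L_n<1]\Big).$$

If $\Lambda$ has an atom at zero, move it to $\delta>0$ and let $\delta\downarrow0$. The identity persists by dominated convergence, with $0^0=1$. Let $z\uparrow1$, after dividing by $1-z$ in the case $s=0$. This gives

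$$\mathbb ET=\exp\sum_n\frac{\mathbb P_\infty(L_n\ge1)}n,\qquad \pi_s=\exp\Big(-\sum_n\frac{\mathbb E[L_n^s;L_n<1]}n\Big).$$

Substituting into $K_1$ and $K_2$ gives (6). □

### F. Proof of Theorem 3

All four constants lie between $\kappa_2^{\rm fix}$ and $\kappa_1$.

(i) Take $q\in\mathcal P_0$ with $D=D(p_\infty\|q)<\infty$. If $q=p_\infty$, Theorem 1 applied to $\{q\}$ gives $\kappa_2^{\rm fix}=\infty$. Otherwise apply Theorem 2 to $\{q\}$. Wald's identity gives $D\,\mathbb ET=\mathbb E[-\log Y]$. Since $-\log y\ge2(1-y)/(1+y)$ on $(0,1]$, the Cauchy–Schwarz inequality gives

$$\mathbb E[-\log Y]\ \mathbb E[1-Y^2]\ge2\pi_1^2 .$$

Hence $\kappa_2^{\rm fix}\ge K_2\ge1/D$.

(ii) Let $u=p_\infty/q^\star$, with $0/0=0$. For $q\in\mathcal P_0$ and $0<\lambda<1$, optimality of $q^\star$ gives $\lambda^{-1}\mathbb E\log(1-\lambda+\lambda q/q^\star)\le0$. Monotone convergence as $\lambda\downarrow0$ yields $\mathbb E_qu=\mathbb E[q/q^\star]\le1$. Now apply (10), with $\mathbb E\log u=J$.

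(iii) Take $\mu_\infty=0$ and put $\Sigma=\sigma^2+\mathcal V$.

*Upper bound on $\kappa_1$.* Fix $\delta\in(0,1)$, set $\lambda=\Delta/\Sigma$, and let

$$\Phi(y)=\delta+(1-\delta)\min\{(1-y)_+^2,\ 1+\delta\}.$$

For $q\in\mathcal P_0$, shifting $X$ down until its mean is $\Delta$ can only increase $(1-\lambda X)_+$. Therefore

$$\begin{aligned}\mathbb E_q\Phi(\lambda X)\le c_\lambda&:=\delta+(1-\delta)\big[(1-\lambda\Delta)^2+\lambda^2\mathcal V\big]\\&=1-(1-\delta)(2\Sigma-\mathcal V)\lambda^2+o(\lambda^2).\end{aligned}$$

So $u(x)=\Phi(\lambda x)/c_\lambda$ lies in $\mathcal B(1)$, and $\sup u\le1+\delta+o(1)$. Near zero,

$$\log\Phi(y)=-2(1-\delta)y-(1-\delta)(1-2\delta)y^2+o(y^2).$$

Since $\log\Phi$ is bounded, $|\log\Phi(y)+2(1-\delta)y|\le C_\delta y^2$ for all real $y$. Dominated convergence gives

$$\mathbb E\log u=(1-\delta)(\Sigma+2\delta\sigma^2)\lambda^2+o(\lambda^2).$$

By (10), $\limsup\Delta^2\kappa_1\le\Sigma(1+\delta)/(1-\delta)$. Let $\delta\to0$.

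*Upper bound on $J$.* Fix $0<v<\mathcal V-\sigma^2$. Let $\xi$ be $X$ truncated to $[-K,K]$ and then centered, and put $s_1=\mathbb E[\xi X]$ and $s_2=\mathbb E\xi^2$. For small $\lambda>0$, consider the density

$$q=(1-v\lambda^2)(1+2\lambda\xi)\,p_\infty+v\lambda^2\,\mathbf 1_{[1/\lambda,\,1/\lambda+1]} .$$

Its mean is $(2s_1+v)\lambda+O(\lambda^2)$, and its variance tends to $\sigma^2+v<\mathcal V$. Moreover,

$$D(p_\infty\|q)\le-\log(1-v\lambda^2)-\mathbb E\log(1+2\lambda\xi)=(2s_2+v)\lambda^2+O(\lambda^3).$$

Choose $\lambda$ so that the mean equals $\Delta$. Then $\limsup J/\Delta^2\le(2s_2+v)/(2s_1+v)^2$. As $K\to\infty$ and $v\uparrow\mathcal V-\sigma^2$, this bound tends to $1/\Sigma$. Together with (i), the two bounds prove the claim. □

### G. Proof of Proposition 1

The tail bound and $\mathbb E_qZ\ge\bar I$ give a $\lambda>0$ with $\mathbb E_qe^{-\lambda Z}\le1$ for all $q\in\mathcal P_0$. Fix $\varepsilon\in(0,1)$ and choose $s$ with $e^{-\lambda s}=\varepsilon$. Choose $K$ so that $\mathbb E_q\min(Z,K)\ge(1-\varepsilon)\bar I$ for all $q\in\mathcal P_0$.

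Take the burst rule from the proof of Theorem 1, with budget $b$ and maximal wait $w$. In the construction of Lemma 3, replace each alarm by a *confirmation*: measure back to back and sum the new values of $Z$. Raise an alarm if the sum reaches $B$. If it first falls to $-s$ or below, wait $w$ and start a new burst.

*Before the change.* We have $\mathbb Ee^Z\le1$ and $\rho:=\mathbb Ee^{Z/2}<1$. A confirmation thus raises an alarm with probability at most $e^{-B}$, and this probability is positive because $\mathbb P_\infty(Z>0)>0$. Its mean length is at most $e^{s/2}/(1-\rho)$.

A burst leads to a confirmation with probability at most $\mathbb P_\infty(T>m)+1/m$. Hence, as $m\to\infty$, the limits in the proof of Lemma 3 hold for the modified bursts, uniformly in $B$. For fixed large $m$ we have $\theta=O(e^{-B})$, so $B=\log\gamma+O(1)$ meets the false alarm constraint.

*After the change.* By the maximal inequality for the supermartingale $e^{-\lambda\sum Z_i}$, each confirmation fails with conditional probability at most $\varepsilon$. In the delay bounds, $b$ is therefore replaced by $(b+\varepsilon w)/(1-\varepsilon)$.

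Reaching a confirmation takes at most $m^2$ measurements on average. Optional stopping for the sum of the $\min(Z_i,K)$ bounds the mean length of a confirmation by $(B+K)/((1-\varepsilon)\bar I)$. The post-change cost is thus at most

$$\frac1{1-\varepsilon}\Big(m^2+\frac{B+K}{(1-\varepsilon)\bar I}\Big).$$

Letting $\varepsilon\to0$ and $m\to\infty$ sufficiently slowly as $\gamma\to\infty$ proves both claims. □
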